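# Robust Classification is Softmax Classification up to a Constant: Formal Proof for Every Norm, Every Gaussian, and Every Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a universal constant, how robust a classifier with $c$ balanced classes can be on Gaussian inputs. The covariance, the norm of the attack, the dimension and $c$ are all arbitrary. A single softmax layer on the raw input, and hence a nearest-centroid rule, is always optimal up to this constant. Precisely, if any classifier withstands attacks of size $r$ on half of the inputs, then a softmax layer with exactly $c$ equiprobable classes withstands attacks of size $\varepsilon r/C$ on all but an $\varepsilon$ fraction, for every $\varepsilon$. The optimal radius is given by a clustering number of the dual unit ball. The previous general upper bound can exceed this radius by an unbounded factor. Previous optimality results for centroid partitions require white inputs, Euclidean geometry and at most $n+1$ classes in dimension $n$.

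## 1 Introduction

Hess, Duivesteijn and Mocanu (2020) show that a softmax layer assigns points to their nearest centroid, as $k$-means does. They also show that a network is robust if it has a small Lipschitz modulus and maps its inputs close to well-separated centroids. Their Gauss networks are trained towards this goal, and express doubt on the remaining inputs.

This is a sufficient condition for robustness, and it leaves two questions open. How well can it be met? And could a classifier of a different shape do much better than a centroid rule?

For two classes and Gaussian inputs, the Gaussian isoperimetric inequality answers both: a half-space is best, whatever the norm. With many classes, the directions that are hard to attack get used up. A deep network might then profit from curved boundaries, or from using different directions in different places. We prove that this profit is bounded.

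**Main Contribution.** *For every Gaussian input distribution, every norm and every $c$, one softmax layer with $c$ equiprobable classes is as robust as any classifier with $c$ balanced classes, up to a universal factor in the radius (cf. Theorem 1).*

As in Fawzi, Fawzi and Fawzi (2018), only the class proportions are prescribed. The upper bound therefore holds for every labelling of the data, while the optimal layer chooses its own labelling.

### 1.1 Auxiliary Contributions

**Auxiliary Contribution 1.** *We give a formula for the optimal radius, up to a universal factor, and evaluate it for common attacks (cf. Equation (1) and Table 1).*

**Auxiliary Contribution 2.** *We construct the layer by a greedy sequence of hyperplane cuts that meets prescribed class proportions exactly (cf. Algorithm 1).*

**Auxiliary Contribution 3.** *We determine the largest ratio of centroid distance to Lipschitz modulus that a Gauss network can reach, again up to a universal factor (cf. Corollary 1).*

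## 2 Related Work

Milman and Neeman (2022) prove that Voronoi cells of $c$ equidistant points minimize standard Gaussian perimeter in $\mathbb R^n$ when $c\le n+1$. Wang (2026) and Xu (2026) treat the spherical and Euclidean analogues, with at most $n+2$ cells. These theorems are exact, which ours is not. They do not cover other norms, other covariances or more classes. Issenhuth et al. (2023) apply the Milman–Neeman theorem to generative networks, and note that the optimal partition is unknown for $c>n+1$.

Our proof borrows several ideas.

- The Jacobian argument in Lemma 4 adapts Klartag (2006).
- Comparing covering numbers with volumes of projections goes back to Milman and Pisier (1987). We do so through the Wills functional (Vitale 1996).
- The averaging in Lemma 3 is modelled on Maurey's empirical method.
- Controlling a density through the size of its set of gradients, as in Lemma 1, is related to Eldan (2018) and Austin (2019).
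- Charging a cut to the piece that it removes is the region-growing technique of Leighton and Rao (1999).
- The functional in Equation (1) is familiar from minimax estimation and universal coding (Yang and Barron 1999; Mourtada 2023).

### 2.1 Adversarial Attacks

The closest result on attacks is that of Fawzi, Fawzi and Fawzi (2018), who apply Gaussian isoperimetry to each class separately. In the notation below, they bound the robust radius by a multiple of $\max_{w\in T}|w|/\sqrt{\log c}$. They show tightness for a half-space, and suggest that linear boundaries are the most robust in general. Theorem 1 confirms this up to a constant for Gaussian inputs, and replaces their bound by one of the correct order.

Dobriban et al. (2020) study a different problem, the optimal robust risk for Gaussian mixtures with two or three given classes.

## 3 The Reason Why Softmax is Hard to Beat: Relation to Clustering the Dual Ball

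Let the input $X$ be Gaussian in $\mathbb R^n$ with invertible covariance $\Sigma$. Attacks are measured in a norm $\|\cdot\|$ with dual unit ball $B_*$. We write $|\cdot|$ for the Euclidean norm.

A *classifier* is a Borel map $F$ that returns one of finitely many classes, or the symbol $\bot$ for doubt. A point $x$ is *$r$-robust* if $F(x)\ne\bot$ and $F$ is constant on $\{z:\|z-x\|<r\}$. Let $\mathrm{vul}_F(r)$ be the probability that $X$ is not $r$-robust.

A *softmax layer* predicts $\arg\max_k\langle w_k,x\rangle+b_k$. This is a $k$-means assignment after one coordinate is added (Aurenhammer 1987). Indeed, it assigns $(x,0)$ to the nearest centroid $(w_k,h_k)$, where $h_k^2=\text{const}-|w_k|^2-2b_k$.

Let $N(Q,s)$ be the least number of closed Euclidean balls of radius $s$ that cover $Q$. Put $T=\Sigma^{1/2}B_*$ and
$$
\Phi(Q)=\inf_{s>0}\big\{\log N(Q,s)+s^2\big\},\qquad r^*(c)=\sup\{r:\Phi(T/r)\ge\log c\}. \tag{1}
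$$

**Theorem 1.** *There is a universal constant $C$ with the following property. For every integer $c\ge2$ and every $r>0$, each statement below implies the other two with $r/C$ in place of $r$.*

*(i) Some classifier $F$, whose classes all have probability at most $1/c$, satisfies $\mathrm{vul}_F(r)\le 1/2$.*

*(ii) $\Phi(T/r)\ge\log c$.*

*(iii) For all $a_1,\dots,a_N\ge1/c$ with sum $1$, some softmax layer $F$ with $N$ outputs has class probabilities $a_1,\dots,a_N$ and satisfies $\mathrm{vul}_F(\rho)\le\rho/r$ for all $\rho>0$.*

Statement (iii) gives (i) at radius $r/2$. After whitening the input and rescaling the norm, we may therefore assume that:

- $X$ has the standard Gaussian law $\gamma$;
- $T$ is the unit ball of the dual norm $\|\cdot\|_*$;
- (i) or (ii) holds with $r=1$.

We must derive (ii) and (iii) at a universal radius. We obtain (ii) in Section 3.3 and (iii) in Section 4.

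The plan is to split $T$ into a projection of large volume and a remainder that is spread over many directions. These two parts account for all of $\log c$. Together they supply a cheap hyperplane cut in every convex set of mass at least $1/c$.

### 3.1 Notation and Standard Tools

We write $B$ for the Euclidean unit ball, $P_E$ for orthogonal projection, and $\lesssim$ for inequality up to a universal factor. The symbols $h$, $I$ and $D(\cdot\|\cdot)$ denote differential entropy, mutual information and relative entropy. By $D(Z)$ we mean the relative entropy of the law of $Z$ from the standard Gaussian on its space. The letter $G$ denotes a standard Gaussian vector.

For a compact convex set $Q$ in a $j$-dimensional space $J$, define the normalized volume and the Wills functional by
$$
\mathrm v(Q)=\frac{\mathrm{vol}_j(Q)}{(2\pi)^{j/2}},\qquad \mathcal W(Q)=\frac1{(2\pi)^{j/2}}\int_J e^{-\mathrm{dist}(x,Q)^2/2}\,dx .
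$$
Both equal $1$ if $j=0$. The definition gives $\mathrm v(Q+sB)\le e^{s^2/2}\mathcal W(Q)$. In particular $\mathrm v(sB)\le e^{s^2/2}$, so
$$
N(Q,s)\ge \mathrm v(Q)\,e^{-s^2/2}. \tag{2}
$$
Since $\mathcal W(Q)=\mathbb E\exp\max_{q\in Q}(\langle q,G\rangle-|q|^2/2)$, Jensen's inequality gives
$$
\log\mathcal W(Q)\ge\mathbb E\max_{q\in Q}\big(\langle q,G\rangle-|q|^2/2\big). \tag{3}
$$
Steiner's formula gives $\mathcal W(Q)=\sum_i(2\pi)^{-i/2}V_i(Q)$, where the $V_i$ are the intrinsic volumes. By Kubota's formula, $V_i(Q)$ is at most $\binom ji$ times the mean volume of an $i$-dimensional projection (Schneider 2014). Hence
$$
\mathcal W(Q)\le\sum_{i=0}^j\binom ji\max_{J'\subseteq J,\ \dim J'=i}\mathrm v(P_{J'}Q). \tag{4}
$$

We also use the following known facts.

**(F1)** Let $\mu$ be $\gamma$ conditioned on an open convex set. Let $\bar x$ be its mean and $\Lambda(z)=\log\int e^{\langle z,x-\bar x\rangle}d\mu$. Prékopa's theorem gives $\Lambda(z)\le|z|^2/2$. If $\nu$ has mean $\bar x+b$, then $\langle z,b\rangle\le\Lambda(z)+D(\nu\|\mu)$ by the variational formula for entropy. Consequently $|b|^2\le2D(\nu\|\mu)$.

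**(F2)** Any $Z$ can be coupled with $G$ so that $\mathbb E|Z-G|^2\le2D(Z)$ (Talagrand 1996).

**(F3)** Let $Z^\tau=\sqrt{1-\tau^2}Z+\tau G$, with $G$ independent of $Z$, and let $g_\tau$ be its density relative to $\gamma$. Then (Bakry, Gentil and Ledoux 2014)
$$
D(Z^\tau)\le(1-\tau^2)D(Z),\qquad D(Z)=\int_0^1\mathbb E|\nabla\log g_\tau(Z^\tau)|^2\frac{\tau\,d\tau}{1-\tau^2}.
$$

**(F4)** If $N$ points $q_i$ have mutual distances at least $s$, then $\mathbb E\max_i\langle q_i,G\rangle\ge2\alpha s\sqrt{\log N}$ for a universal $\alpha\in(0,1]$. This is Sudakov's inequality.

**(F5)** Let $Q\subset\mathbb R^d$ be a symmetric convex body with gauge $\|\cdot\|_Q$, and let $g\in W^{1,1}$ be a probability density. Then, with $C$ universal,
$$
-h(g)\le\log\mathrm{vol}(Q)+d\log\Big(C\int\|\nabla g\|_Q\Big).
$$
This combines three inequalities: Jensen's bound $-h(g)\le d\log\|g\|_{d/(d-1)}$; the Sobolev inequality $d\,\mathrm{vol}(Q^\circ)^{1/d}\|g\|_{d/(d-1)}\le\int\|\nabla g\|_Q$ (Gromov 1986); and $d\,(\mathrm{vol}\,Q\;\mathrm{vol}\,Q^\circ)^{1/d}\gtrsim1$ (Bourgain and Milman 1987).

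### 3.2 Lipschitz Continuity and Robustness

For a subspace $E$ of dimension $d\ge0$, define
$$
U=\{u\in T:|P_Eu|\le\sqrt d\},\qquad T'=P_{E^\perp}U,\qquad M=\inf_{s>0}\Big\{s^2+\sum_{j\ge0}\log N(T',2^js)\Big\}.
$$

**Lemma 1.** *For every subspace $E$ we have $\log c\le\log\mathcal W(P_ET)+C_1(d+M)$, with $C_1$ universal.*

*Proof.* **Assume (ii).** If $d\ge1$, take a maximal subset of $P_ET$ with mutual distances above $\sqrt d$. The ball $\frac{\sqrt d}2B$ contains a unit cube, so comparing volumes bounds the size of this subset by $N_1=(2\pi)^{d/2}e^{d/8}\mathcal W(P_ET)$. If $d=0$, take the single point.

Lift the chosen points to $t_i\in T$. Every $t\in T$ has $(t-t_i)/2\in U$ for some $i$. Thus $N(T,\sqrt{d+4s^2})\le N_1N(T',s)$ for all $s$, which proves the claim.

**Assume (i).** We first replace $F$ by Lipschitz confidences. For each class $y$ that has $1$-robust points, let $\delta_y(x)$ be the $\|\cdot\|$-distance to these points, truncated at $1$. The sets $\{\delta_y<1\}$ lie in the respective classes, so they are disjoint. Put
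$$
p_y=\cos^2(\pi\delta_y/2),\qquad p_\bot=1-\sum_yp_y .
$$
Draw $Y=y$ with probability $p_y(X)$, and let $S=\nabla\log p_Y(X)$. Since $\|\nabla\delta_y\|_*\le1$ almost everywhere,
$$
\mathbb E\|S\|_*^2\le\pi^2,\qquad \mathbb P(Y\neq\bot)\ge1/2 .
$$

Write $X=X_E+X_\perp$. Given $Y=y\ne\bot$, the input lies in a set of measure at most $1/c$, so its relative entropy from $\gamma$ is at least $\log c$. The chain rule yields
$$
\log c\le2I(X_\perp;Y)+\mathbb E\big[D(g\|\gamma_E)\,\big|\,Y\ne\bot\big], \tag{5}
$$
where $g$ is the conditional Lebesgue density of $X_E$ given $(X_\perp,Y)$.

*The part inside $E$.* This part vanishes if $d=0$. Otherwise apply (F5) with $Q=P_ET+\sqrt dB\subset E$. We have $\nabla\log g=P_ES-X_E$, whose gauge is at most $\|S\|_*+|X_E|/\sqrt d$. Also $D(g\|\gamma_E)=-h(g)+\frac12\mathbb E_g|X_E|^2+\frac d2\log2\pi$. Using $\log t\le t$, we get
$$
D(g\|\gamma_E)\le\log\mathrm v(Q)+Cd+\mathbb E_g\Big[d\|S\|_*+\sqrt d\,|X_E|+\tfrac12|X_E|^2\Big].
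$$
Conditioning on $Y\ne\bot$ at most doubles the mean of a nonnegative variable. So the last term of (5) is at most $\log\mathcal W(P_ET)+O(d)$.

*The part orthogonal to $E$.* Take an independent $G$ in $E^\perp$ and set
$$
X^\tau=\sqrt{1-\tau^2}X_\perp+\tau G,\qquad G^\tau=\tau X_\perp-\sqrt{1-\tau^2}G .
$$
Then $X_E,X^\tau,G^\tau$ are independent standard Gaussians, and $X=X_E+\sqrt{1-\tau^2}X^\tau+\tau G^\tau$. Let $\omega=(X^\tau,Y)$ and $u=\mathbb E[S|\omega]$. Gaussian integration by parts gives
$$
P_Eu=\mathbb E[X_E|\omega],\qquad b_\tau:=\tau P_{E^\perp}u=\mathbb E[G^\tau|\omega].
$$
Put $\Theta=\max(\|u\|_*,|P_Eu|/\sqrt d)$, omitting the second entry if $d=0$. Then $b_\tau\in\tau\Theta T'$ and $\mathbb E\Theta^2\le\pi^2+1$.

Given $Y$, the density of $X^\tau$ relative to the Gaussian has logarithmic gradient $\sqrt{1-\tau^2}P_{E^\perp}u$. By (F3),
$$
I(X_\perp;Y)=\int_0^1\mathbb E|b_\tau|^2\,\frac{d\tau}\tau .
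$$

Cover $T'$ by $N(T',\rho)$ balls of radius $\rho$. Let $z_i$ be their centers, and let $\theta_i=z_i/|z_i|$, or $0$ if $z_i=0$. If one ball suffices, symmetry lets us center it at $0$. For some $i$ we have $|b_\tau-\tau\Theta z_i|\le\tau\Theta\rho$, and hence
$$
|b_\tau|\le\langle\theta_i,b_\tau\rangle+2\tau\Theta\rho\le\mathbb E\big[\max_j|\langle\theta_j,G^\tau\rangle|\,\big|\,\omega\big]+2\tau\Theta\rho .
$$
Therefore $\mathbb E|b_\tau|^2\lesssim\log N(T',\rho)+\tau^2\rho^2$. Choose $\rho=2^js$ for $\tau\in(4^{-j-1},4^{-j}]$, integrate, and optimize over $s$. This gives $I(X_\perp;Y)\lesssim M$. ∎

### 3.3 Inherent Clustering Properties of the Dual Ball

We use three large universal constants $H,\lambda,L$, each chosen large in terms of the preceding ones. Factors hidden in $\lesssim$ and $O(\cdot)$ do not depend on them until the proof of Theorem 1 is complete.

Fix a subspace $E$ that maximizes
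$$
\log\mathcal W(P_E\lambda T)-2\dim E .
$$
It exists by compactness. From now on $d,U,T',M$ refer to this $E$.

Lemma 1 for the zero subspace shows that $\max_{w\in T}|w|^2\ge(\log2)/C_1$. For large $\lambda$, some line therefore beats the zero subspace, so $d\ge1$.

By (4), there is a subspace $E_0\subseteq E$, of dimension $d_0$, with
$$
v_0:=\mathrm v(P_{E_0}\lambda T)\ge2^{-d}\,\mathcal W(P_E\lambda T).
$$
Maximality gives $\log v_0-2d_0\le\log v_0+d\log2-2d$, so $d_0\ge d/2$. With $C_2=2(C_1+1)$ and $C_*=C_2(L+1)$, Lemma 1 leaves two cases:
$$
\begin{aligned}
&\text{Case I: } &&M<Ld, &&\log(c/v_0)\le C_*d_0;\\
&\text{Case II: } &&M\ge Ld, &&\log(c/v_0)\le C_2M.
\end{aligned} \tag{6}
$$

In Case I, volume alone accounts for the classes. To handle Case II, we first show that little volume is left in $T'$.

**Lemma 2.** *For every subspace $J\subseteq E^\perp$ and every $t\in(0,1]$,*
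$$
\log\mathcal W(tP_JT')\le\sqrt t\,\big(\lambda^2d+15\dim J/\lambda\big).
$$

*Proof.* Let $y=\sqrt t/2$, and let $J'\subseteq J$ have dimension $i$. By convexity, $\lambda T\supseteq(1-y)\lambda T+y\lambda U$.

For $x\in E$, let $\delta$ be its distance to $(1-y)P_E\lambda T$, attained at $(1-y)P_Ez$ with $z\in\lambda T$. Let $x'$ be any point of $(1-y)P_{J'}z+y\lambda P_{J'}T'$. Then the squared distance from $x+x'$ to $P_{E\oplus J'}\lambda T$ is at most
$$
(\delta+y\lambda\sqrt d)^2\le\frac{\delta^2}{(1-y)^2}+y\lambda^2d .
$$
Integrating first over $x'$ and then over $x$ gives
$$
\mathcal W(P_{E\oplus J'}\lambda T)\ge e^{-y\lambda^2d/2}(1-y)^d\,\mathcal W(P_E\lambda T)\,\mathrm v(y\lambda P_{J'}T').
$$
For $\lambda\ge2$, maximality of $E$ now implies $\mathrm v(y\lambda P_{J'}T')\le e^{2i+y\lambda^2d}$. By (4),
$$
\mathcal W(tP_JT')\le e^{y\lambda^2d}\Big(1+\frac{e^2t}{y\lambda}\Big)^{\dim J}.
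$$
The claim follows from $2e^2<15$. ∎

So $T'$ is spread over many directions, and averaging its elements creates new ones. This lets us amplify $M$ by any constant factor.

**Lemma 3.** *In Case II, put $\sigma=2(50H)^{3/2}$. There are a number $\Gamma\ge HM$ and a finitely valued random vector $w\in\sigma T$ of mean zero, coupled with a standard Gaussian $G$ in $E^\perp$, such that*
$$
\mathbb E\langle w,G\rangle\ge\alpha\Gamma/2,\qquad\mathbb E|w|^2\le13\Gamma,\qquad I(w;G)\le2\Gamma,\qquad|P_Ew|^2\le M .
$$

*Proof.* **Step 1: a packing at one scale.** Let $s=\sqrt{M/2}$ and $h_j=\log N(T',2^js)$, so that $\sum_jh_j\ge M/2$. Choose $j$ to maximize $2^{j/2}h_j$, and put $R=2^j$. Then $h_j\ge M/(7\sqrt R)$ and $h_{j+1}\le h_j/\sqrt2$. Hence $h_j-h_{j+1}\ge M/(25\sqrt R)$.

Some ball of radius $2Rs$ thus contains $e^\ell\ge2$ points of $T'$ with mutual distances above $Rs$, where
$$
\frac M{25\sqrt R}\le\ell\le M .
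$$
The upper bound is arranged by discarding points.

Subtract one of these points from all of them, and multiply by $\eta/2$, where $\eta=\sqrt\ell/(Rs)\le\sqrt2/R$. Then include the negatives. We obtain a symmetric set $Q\subset\eta T'\cap2\sqrt\ell B$ with at most $e^{2\ell}$ points. It contains $e^\ell$ points with mutual distances at least $\sqrt\ell/2$.

Let $q(x)$ maximize $\langle q,x\rangle$ over $Q$. This is an odd function, defined almost everywhere on $E^\perp$. The matrix $\Omega=\mathbb E\,q(G)G^\top$ is the Hessian at $0$ of the convex function $z\mapsto\mathbb E\max_{q\in Q}\langle q,z+G\rangle$. So it is symmetric and positive semidefinite. By (F4) and the usual bound on Gaussian maxima,
$$
\alpha\ell\le\operatorname{tr}\Omega\le4\ell .
$$

**Step 2: half of the trace comes from small eigenvalues.** Put $K=\lceil HM/\ell\rceil\le50H\sqrt R$ and $\Gamma=K\ell$. Let $J$ be spanned by the eigenvectors of $\Omega$ with eigenvalue above $1/K$. Then $\dim J\le4K\ell$.

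Suppose that $\operatorname{tr}(\Omega P_J)>\alpha\ell/2$. Since $\frac\alpha8Q\subset R^{-1}T'$, inequality (3) gives
$$
\log\mathcal W(R^{-1}P_JT')\ge\frac\alpha8\cdot\frac{\alpha\ell}2-2\Big(\frac\alpha8\Big)^2\ell=\frac{\alpha^2\ell}{32}.
$$
Since $d\le M/L\le25\sqrt R\,\ell/L$, Lemma 2 bounds the left side by $\ell\,(25\lambda^2/L+3000H/\lambda)$. This is a contradiction for our choice of $\lambda$ and $L$.

So the projection $P=P_{E^\perp}-P_J$ satisfies
$$
\operatorname{tr}(\Omega P)\ge\alpha\ell/2,\qquad\|\Omega P\|_{\rm HS}^2\le4\ell/K .
$$

**Step 3: averaging.** Given $G$, draw $G_1,\dots,G_{K^2}$ independently from the Gaussian on $E^\perp$ with mean $K^{-1/2}PG$ and covariance $\mathrm{Id}-P/K$. Each $G_i$ is standard Gaussian. Choose an odd lift $q\mapsto\tilde q$ from $Q$ to $\eta U$, and put
$$
w=K^{-1/2}\sum_{i=1}^{K^2}\tilde q(G_i).
$$
Then $\mathbb Ew=0$ and $w\in K^{3/2}\eta U\subseteq\sigma U$. In particular $|P_Ew|^2\le\sigma^2d\le M$, provided that $L\ge\sigma^2$.

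Since $\mathbb E[G|G_i]=K^{-1/2}PG_i$, we have $\mathbb E\langle w,G\rangle=K\operatorname{tr}(\Omega P)\ge\alpha\Gamma/2$.

Next expand $q$ in Hermite polynomials, in a basis adapted to $P$. Conditioning on $G$ multiplies a term of degree $k$ by $K^{-k/2}$ if it depends only on the range of $P$, and removes it otherwise. The constant term is zero and the linear term is $\Omega x$. Hence
$$
\mathbb E\big|\mathbb E[q(G_1)|G]\big|^2\le\frac{\|\Omega P\|_{\rm HS}^2}K+\frac{4\ell}{K^2}\le\frac{8\ell}{K^2}.
$$
Conditional independence gives $\mathbb E|P_{E^\perp}w|^2\le K^{-1}(4K^2\ell+8K^2\ell)=12\Gamma$. So $\mathbb E|w|^2\le13\Gamma$.

Finally, given $G_i$, the vector $PG$ is distributed as $P(K^{-1/2}G_i+\sqrt{1-1/K}\,G')$ with $G'$ an independent standard Gaussian. The rest of $G$ is independent noise. Applying (F3) to the law of $G_i$ given $q(G_i)$ shows that
$$
I(q(G_i);G)\le I(q(G_i);G_i)/K\le2\ell/K .
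$$
Mutual information is subadditive over conditionally independent observations, so $I(w;G)\le2K\ell$. ∎

*Proof of statement (ii).* In Case I, inequalities (2) and (6) give $\Phi(e^{C_*}\lambda T)\ge\log v_0+C_*d_0\ge\log c$.

In Case II, let $T^+=(\lambda+\sigma)T$ and $s_0^2=2C_2M$. For $s\ge s_0$, inequalities (2) and (6) give $\log N(T^+,s)+s^2\ge\log c$. It remains to show that $N(T^+,s_0)\ge c$.

Take a maximal set of values of $w$ with mutual distances above $2s_0$, and let $N_2$ be its size. Let $\hat w$ be its element nearest to $w$. By (F1), $\mathbb E|\mathbb E[G|w]|^2\le4\Gamma$. Therefore
$$
\frac{\alpha\Gamma}2\le\mathbb E\langle\hat w,G\rangle+\mathbb E\langle w-\hat w,G\rangle\le(\sqrt{13\Gamma}+2s_0)\sqrt{2\log N_2}+4s_0\sqrt\Gamma ,
$$
where (F1) also bounds $\mathbb E|\mathbb E[G|\hat w]|^2$ by $2\log N_2$. For large $H$, this forces $\log N_2\gtrsim\Gamma$, and hence $\log N_2\ge17C_2M$.

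By (2), the body $\lambda T$ contains at least $v_0e^{-8s_0^2}$ points whose projections to $E_0$ have mutual distances above $4s_0$. Add each of them to each of the $N_2$ values. Since $|P_Ew|\le s_0$, the sums have mutual distances above $2s_0$. Their number is at least $v_0e^{C_2M}\ge c$. ∎

## 4 Sparse Cuts and Centroid Based Construction

In this section $A$ is an open convex set of mass $a=\gamma(A)>0$, and $\mu$ is $\gamma$ conditioned on $A$. The tilt $\mu^w$ is the probability measure proportional to $e^{\langle w,x\rangle}\mu$.

**Definition 1.** Let $0<p\le1/4$. A vector $w$ is *$p$-sparse* for $A$ if $D(\mu^w\|\mu)>\log(1/p)+2$.

**Lemma 4.** *Let $Q$ be a convex body with $D(\mu^w\|\mu)\le\kappa$ for all $w\in Q$. Then there is a random vector $Z$ whose law $\nu$ satisfies $D(\nu\|\mu)\le\kappa$ and*
$$
D(P_{E_0^\perp}Z)+\log\big(a\,\mathrm v(P_{E_0}Q)\big)\le2\kappa+d_0 .
$$

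*Proof.* Draw $u$ uniformly from $P_{E_0}Q$, let $w(u)\in Q$ be its lift of least norm, and draw $Z$ from $\mu^{w(u)}$. Convexity of relative entropy gives $D(\nu\|\mu)\le\kappa$.

Write $Z=(Z_0,Z_1)\in E_0\times E_0^\perp$. Let $\mu_1,\nu_1,\gamma_1$ be the second marginals of $\mu,\nu,\gamma$, and let $g(\cdot|z_1)$ be the conditional density under $\mu$. Given $(u,Z_1)$, the vector $Z_0$ has a density $g_u$ proportional to $e^{\langle u,\cdot\rangle}g(\cdot|Z_1)$. Put
$$
\kappa_0=\mathbb E\,D(g_u\|g),\qquad\beta=-\mathbb E\log g(Z_0|Z_1)=\mathbb E\,h(g_u)+\kappa_0 .
$$
These quantities are finite, since $Q$ is bounded. By the chain rule,
$$
\kappa_0+I(u;Z_1)+D(\nu_1\|\mu_1)\le\kappa. \tag{7}
$$

Fix $Z_1$. The mean $m(u)$ of $g_u$ is the gradient of a strictly convex function of $u$, and its Jacobian is $\operatorname{Cov}(g_u)$. So $g(m(u)|Z_1)\det\operatorname{Cov}(g_u)$ has integral at most $1$ in $u$. Gibbs' inequality gives
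$$
h(u|Z_1)\le-\mathbb E\log g(m(u)|Z_1)-\mathbb E\log\det\operatorname{Cov}(g_u).
$$
The first term is at most $\beta$, because $g$ is log-concave. The second is at most $d_0\log(2\pi e)-2(\beta-\kappa_0)$, because Gaussians maximize entropy for a given covariance. Thus
$$
\log\mathrm{vol}(P_{E_0}Q)+\beta\le2\kappa_0+I(u;Z_1)+d_0\log(2\pi e). \tag{8}
$$
On $A$ we have $g(z_0|z_1)\cdot a\,\frac{d\mu_1}{d\gamma_1}(z_1)\le(2\pi)^{-d_0/2}$. Hence
$$
\beta\ge\tfrac{d_0}2\log2\pi+\log a+D(Z_1)-D(\nu_1\|\mu_1).
$$
Insert this into (8) and use (7). ∎

The next lemma is the core of the construction. It holds for every convex set, so we never need to control the shapes of the cells.

**Lemma 5.** *Let $a\ge1/c$.*

*(a) The body $\sigma_aT$, where $\sigma_a=e^{10}\lambda(av_0)^{-1/d_0}$, contains a vector that is $p$-sparse for $A$ with $p=e^{-d_0}/4$.*

*(b) In Case II, if $av_0<1$, then $\sigma'T$ contains a vector that is $p$-sparse for $A$ with $p\le1/(ca)$. Here $\sigma'=\max(\lambda,12\sigma/\alpha)$.*

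*Proof.* (a) We have $a\,\mathrm v(P_{E_0}\sigma_aT)=e^{10d_0}$. If there were no such vector, Lemma 4 would give $10d_0\le2(d_0+\log4+2)+d_0$. This is false for $d_0\ge1$.

(b) Let $p=e^{-C_2M}/4$. By (6), $p\le v_0/c<1/(ca)$. Suppose that no vector of $\sigma'T$ is $p$-sparse. Then $D(\mu^z\|\mu)\le\kappa:=C_2M+4$ for all $z\in\sigma'T$. Note that $\kappa\lesssim M$.

Lemma 4 with $Q=\lambda T$ provides $Z$ with $D(\nu\|\mu)\le\kappa$ and
$$
D(P_{E^\perp}Z)\le D(P_{E_0^\perp}Z)\le2\kappa+d_0+\log(c/v_0)\le4\kappa .
$$
By (F2), we can couple $Z$ with a standard Gaussian $G$ in $E^\perp$ so that $\mathbb E|P_{E^\perp}Z-G|^2\le8\kappa$. Given $G$, draw $w$ as in Lemma 3, independently of $Z$.

Put $b=\mathbb E[Z|w]-\bar x$, and let $D_w$ be the relative entropy from $\mu$ of the law of $Z$ given $w$. For large $H$, data processing and (F1) give
$$
\mathbb ED_w=I(w;Z)+D(\nu\|\mu)\le3\Gamma,\qquad\mathbb E|b|^2\le6\Gamma .
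$$
Since $\mathbb Ew=0$,
$$
\mathbb E\langle w,b\rangle=\mathbb E\langle P_{E^\perp}w,Z\rangle+\mathbb E\langle P_Ew,b\rangle\ge\frac{\alpha\Gamma}2-O(\sqrt{\Gamma M}).
$$

For an upper bound, note that $\nabla\Lambda(z)$ is the difference of the means of $\mu^z$ and $\mu$. For $z\in\sigma'T$, convexity and (F1) therefore give $\Lambda(z)\le\langle z,\nabla\Lambda(z)\rangle\le|z|\sqrt{2\kappa}$. Apply (F1) with $z=12w/\alpha$ to obtain
$$
\mathbb E\langle w,b\rangle\le\sqrt{2\kappa}\,\mathbb E|w|+\frac\alpha{12}\mathbb ED_w\le O(\sqrt{\Gamma M})+\frac{\alpha\Gamma}4 .
$$
Since $\Gamma\ge HM$, the two bounds contradict each other for large $H$. ∎

**Lemma 6.** *Let $w$ be $p$-sparse for $A$, and suppose that $\mu(\langle w,x\rangle>t)=p'\in[p,1)$. Then $\mu(|\langle w,x\rangle-t|\le\delta)\le11\delta p'$ for all $0<\delta\le1/4$.*

*Proof.* The law of $\langle w,x\rangle$ under $\mu$ is log-concave. Let $\psi(u)$ be its density at the point where the upper tail has mass $u$. Log-concavity implies that $\psi$ is concave on $(0,1)$.

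We claim that $\psi(p)<2p$. Otherwise $\psi(u)\ge2u$ for all $u\le p$. Let $\xi$ be $\langle w,x\rangle$, shifted so that $\mu(\xi>0)=p$. Then $\mu(\xi>s)\le pe^{-2s}$ for $s\ge0$, and so
$$
\mathbb E_\mu\,\xi e^\xi\le p\int_0^\infty(1+s)e^{-s}ds=2p,\qquad\mathbb E_\mu e^\xi\ge p .
$$
This gives $D(\mu^w\|\mu)\le2+\log(1/p)$, contrary to the assumption.

Concavity now yields $\psi(u)\le4\max(u,p)$ for all $u$. Integrating in both directions from $t$ bounds the mass of the slab by $(e^{4\delta}-1+4\delta)p'\le11\delta p'$. ∎

### 4.1 From Cuts to a Softmax Layer

Algorithm 1 builds a decision tree. It starts with $A=\mathbb R^n$ and the set $\mathcal K$ of all labels, and it maintains $\gamma(A)=\sum_{k\in\mathcal K}a_k$.

> **Algorithm 1:** Split$(A,\mathcal K)$
>
> 1. If $\mathcal K$ has one label, assign it to $A$ and stop.
> 2. Take $(w,p)$ from Lemma 5(b) if it applies, and from Lemma 5(a) otherwise.
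> 3. If some $k\in\mathcal K$ has $a_k\ge pa$, put $\mathcal K'=\{k\}$. Otherwise choose $\mathcal K'\subset\mathcal K$ with total mass in $[pa,2pa]$.
> 4. Choose $t$ so that the *cap* $A'=A\cap\{\langle w,x\rangle>t\}$ has mass $\sum_{k\in\mathcal K'}a_k$.
> 5. Call Split$(A',\mathcal K')$ and Split$(A\cap\{\langle w,x\rangle<t\},\mathcal K\setminus\mathcal K')$.

*Proof of statement (iii).* **Step 1: the tree is robust.** Every vector used by the algorithm has $\|w\|_*\le\bar\sigma:=\max(\sigma',e^{10+C_*}\lambda)$. Indeed, whenever part (a) of Lemma 5 is used, either $av_0\ge1$, or we are in Case I and $av_0\ge v_0/c\ge e^{-C_*d_0}$.

Let $\rho\le1/(4\bar\sigma)$. A point that is not $\rho$-robust lies in the slab $A\cap\{|\langle w,x\rangle-t|\le\rho\|w\|_*\}$ of some node. By Lemma 6,
$$
\mathrm{vul}_{\rm tree}(\rho)\le11\rho\sum_{\rm nodes}\|w\|_*\,\gamma(A').
$$
The sum is the expected total of $\|w\|_*$ over the nodes at which $X$ enters the cap.

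At most one such cap is a leaf. All the others come from part (a), because part (b) always produces a leaf. They have mass at most $2pa\le e^{-d_0}a$, so entering one multiplies $\sigma_a$ by at least $e$. The total along any path is thus at most $\bar\sigma(1+\sum_{i\ge0}e^{-i})\le3\bar\sigma$.

Hence $\mathrm{vul}_{\rm tree}(\rho)\le33\bar\sigma\rho$. For $\rho>1/(4\bar\sigma)$ this bound is trivial.

**Step 2: flattening the tree.** Let $\ell_{k,0},\ell_{k,1},\dots$ be the functions $\pm(\langle w,x\rangle-t)$ along the path to leaf $k$, with signs chosen to be positive on that leaf. For $\eta>0$, consider the softmax layer with scores
$$
s_k(x)=\sum_j\eta^j\ell_{k,j}(x).
$$
If the paths to $k$ and $l$ part at depth $j$, then $s_k-s_l=2\eta^j\ell_{k,j}+O(\eta^{j+1})$ on compact sets, where the error depends on the tree and the set. For small $\eta$, the weight vectors are therefore distinct, and the layer predicts $k$ on any given compact subset of leaf $k$.

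To restore the exact proportions, keep the normals fixed and adjust the thresholds so that the tree has proportions $a'$. Let $m_\eta(a')$ be the proportions of the resulting layer. On a small closed ball around $(a_k)_k$ in the simplex, $m_\eta$ is continuous and converges uniformly to the identity as $\eta\to0$.

Apply Brouwer's theorem to $a'\mapsto a'+(a_k)_k-m_\eta(a')$, and let the ball shrink. We obtain layers $F_i$ with the exact proportions, and on each compact subset of a leaf, $F_i$ agrees with the tree for large $i$. By Fatou's lemma,
$$
\limsup_i\mathrm{vul}_{F_i}(\rho)\le\mathrm{vul}_{\rm tree}(2\rho)\le66\bar\sigma\rho .
$$

**Step 3: all radii at once.** Let $\rho_0=1/(134\bar\sigma c)$. Choose $F=F_i$ with $\mathrm{vul}_F(\rho)\le67\bar\sigma\rho$ for all $\rho=2^j\rho_0$, $j\ge0$. This is possible because only finitely many of these conditions are nontrivial. Monotonicity gives $\mathrm{vul}_F(\rho)\le134\bar\sigma\rho$ for all $\rho\ge\rho_0$.

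Let $\theta_k(\rho)$ be the $\rho$-robust fraction of class $k$. Then $\theta_k(\rho_0)\ge1/2$, since $\mathrm{vul}_F(\rho_0)\le1/(2c)$. The class is convex, so $\theta_k$ is log-concave by Prékopa's theorem, with $\theta_k(0+)=1$. For $\rho<\rho_0$ this gives
$$
1-\theta_k(\rho)\le\frac\rho{\rho_0}\log\frac1{\theta_k(\rho_0)}\le\frac{2\rho}{\rho_0}\big(1-\theta_k(\rho_0)\big).
$$
Multiplying by $a_k$ and summing gives $\mathrm{vul}_F(\rho)\le134\bar\sigma\rho$ here too. This completes the proof of Theorem 1. ∎

## 5 Results for Gauss Networks and Common Attacks

### 5.1 Gauss Networks

A Gauss network consists of a feature map $f_p$ and $c$ centroids, and predicts the centroid nearest to $f_p(x)$. Let $L_p$ be the Lipschitz modulus of $f_p$, from $\|\cdot\|$ to the Euclidean norm. Let $\Delta$ be the least distance between two centroids.

**Corollary 1.** *If a Gauss network has equiprobable classes and maps at least half of the inputs to within $\Delta/4$ of a centroid, then $\Delta/L_p\lesssim r^*(c)$. Conversely, for each $\varepsilon\in(0,1/2]$, some Gauss network with equiprobable classes and $\Delta/L_p\gtrsim\varepsilon r^*(c)$ maps all but an $\varepsilon$ fraction of the inputs exactly onto centroids.*

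*Proof.* By the triangle inequality, as in Theorem 2 of Hess, Duivesteijn and Mocanu, the inputs in the first claim are $\Delta/(4L_p)$-robust. Theorem 1 then gives the bound.

For the converse, take the layer from (iii) with equal proportions and $r\gtrsim r^*(c)$. Let $s_k$ be its scores and $w_k$ its weights. Use the standard basis of $\mathbb R^c$ as centroids, and put
$$
f_p(x)_k=\operatorname{clip}_{[0,1]}\ \min_{l\ne k}\frac{s_k(x)-s_l(x)}{\varepsilon r\,\|w_k-w_l\|_*}.
$$
Each coordinate is $1/(\varepsilon r)$-Lipschitz, and at most one is nonzero at any point. So $L_p\le1/(\varepsilon r)$. Every $\varepsilon r$-robust point is mapped to its centroid. ∎

### 5.2 Explicit Radii

Put $m=\log c$, and let $e_m=\inf\{s:\log N(T,s)<m\}$ be the entropy number of $T$. Then
$$
\frac{e_m}{\sqrt m}\le r^*(c)\le\frac{\sqrt2\,e_{m/2}}{\sqrt m}.
$$
For the lower bound, treat $s\le\sqrt m$ and $s>\sqrt m$ separately in (1). For the upper bound, take $s^2=m/2$.

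The known entropy numbers of $\ell_q$-balls (Schütt 1984) and of ellipsoids (Gordon, König and Schütt 1987) now give Table 1.

**Table 1:** Order of the optimal robust radius for $2\le c\le e^n$, with $m=\log c$. In the last row, the constants depend on $\beta>0$.

| Input | Attack | Optimal radius | Class-by-class bound |
|---|---|---|---|
| white | $\ell_2$ | $m^{-1/2}$ | $m^{-1/2}$ |
| white | $\ell_1$ | $\sqrt{n/m}$ | $\sqrt{n/m}$ |
| white | $\ell_\infty$ | $\min\{m^{-1/2},\sqrt{\log(en/m)}/m\}$ | $m^{-1/2}$ |
| standard deviations $i^{-\beta}$ | $\ell_2$ | $m^{-\beta-1/2}$ | $m^{-1/2}$ |

The $\ell_\infty$ row is the setting of the fast gradient sign attack. The $\ell_1$-ball is the convex hull of the one-pixel changes of bounded size. Theorem 1 concerns this hull, and its upper bound need not apply to classifiers that resist only the one-pixel changes themselves.

## 6 Conclusions

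On Gaussian inputs, any robustness that a classifier with $c$ balanced classes achieves is also achieved, up to a universal factor, by a nearest-centroid rule. This holds for every norm, every covariance and every $c$. The achievable radius is determined by how finely the dual unit ball can be clustered, and the same quantity governs how well a Lipschitz network can collapse its inputs onto centroids.

We have not tried to optimize the constant. We also do not know whether the equivalence of (i) and (iii) extends to all log-concave inputs. For two classes and Euclidean attacks, that extension corresponds to the question raised by Kannan, Lovász and Simonovits (1995).

## References

Aurenhammer, F. 1987. Power diagrams: properties, algorithms and applications. *SIAM J. Comput.* 16.

Austin, T. 2019. The structure of low-complexity Gibbs measures on product spaces. *Ann. Probab.* 47.

Bakry, D.; Gentil, I.; and Ledoux, M. 2014. *Analysis and Geometry of Markov Diffusion Operators*. Springer.

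Bourgain, J., and Milman, V. D. 1987. New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Invent. Math.* 88.

Dobriban, E.; Hassani, H.; Hong, D.; and Robey, A. 2020. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161.

Eldan, R. 2018. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.* 28.

Fawzi, A.; Fawzi, H.; and Fawzi, O. 2018. Adversarial vulnerability for any classifier. *NeurIPS*.

Gordon, Y.; König, H.; and Schütt, C. 1987. Geometric and probabilistic estimates for entropy and approximation numbers of operators. *J. Approx. Theory* 49.

Gromov, M. 1986. Isoperimetric inequalities in Riemannian manifolds. Appendix to V. D. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*. Springer.

Hess, S.; Duivesteijn, W.; and Mocanu, D. 2020. Softmax-based classification is k-means clustering: formal proof, consequences for adversarial attacks, and improvement through centroid based tailoring. arXiv:2001.01987.

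Issenhuth, T.; Tanielian, U.; Mary, J.; and Picard, D. 2023. Unveiling the latent space geometry of push-forward generative models. *ICML*.

Kannan, R.; Lovász, L.; and Simonovits, M. 1995. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* 13.

Klartag, B. 2006. On convex perturbations with a bounded isotropic constant. *Geom. Funct. Anal.* 16.

Leighton, T., and Rao, S. 1999. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46.

Milman, E., and Neeman, J. 2022. The Gaussian double-bubble and multi-bubble conjectures. *Ann. of Math.* 195.

Milman, V. D., and Pisier, G. 1987. Gaussian processes and mixed volumes. *Ann. Probab.* 15.

Mourtada, J. 2023. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Schneider, R. 2014. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.

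Schütt, C. 1984. Entropy numbers of diagonal operators between symmetric Banach spaces. *J. Approx. Theory* 40.

Talagrand, M. 1996. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.

Vitale, R. A. 1996. The Wills functional and Gaussian processes. *Ann. Probab.* 24.

Wang, Z. 2026. Sullivan's multi-bubble isoperimetric conjecture and its spherical analogue. arXiv:2612.10723.

Xu, Z.-F. 2026. The critical case of the spherical and Euclidean multi-bubble inequalities. arXiv:2612.13811.

Yang, Y., and Barron, A. 1999. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.
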